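# Seeding from probes: the query complexity of ordinal $k$-median

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinal $k$-median, $n$ agents in an unknown metric space rank one another by distance, and $k$ of them must be chosen as centers. Rankings alone cannot guarantee a bounded approximation of the optimum, so the algorithm may also query distances. The number of queries needed for a constant approximation has been open, with a lower bound of $\Omega(k+\log\log n)$ and an upper bound of $k^2\,\mathrm{polylog}\,n$. We show that it is
$$\Theta\left(k\,\frac{\log N}{\log\log N}\right),\qquad N=\max\{n/k,16\},$$
for all $3\le k<n$. We also determine the tradeoff between queries and approximation for every larger approximation factor. The algorithm builds on the separation between *probes* and *local densities* in $k$-variates++: one queried agent stands for a whole block, and a center is drawn uniformly from the block. Finally, we show that *six* queries per agent suffice for a constant approximation, whatever $k$ and $n$.

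## 1 Introduction

Metric distortion measures what is lost when a decision is made from rankings instead of the distances that induce them (Anshelevich et al., 2015). For a single winner the loss is a constant factor. For a committee of $k\geq3$ members, where each agent cares about the closest member, it is unbounded (Caragiannis et al., 2022).

Burkhardt et al. (2024) studied the clustering version, in which the agents are also the candidates, and allowed distance queries. They obtained constant distortion for $k$-median with $O(k^4\log^5n)$ queries, and proved a lower bound of $\Omega(k+\log\log n)$. Pulyassary and Swamy (2025) reduced the total to $k^2\,\mathrm{polylog}\,n$. They also gave mechanisms that ask each agent $O(\log k\log n)$ or $\tilde O(k)$ questions. On the line, $O(k\log n)$ queries suffice (Fotakis et al., 2025).

To our knowledge, these are the best bounds to date. They leave open the dependence of the total on both $k$ and $n$, and whether the load on one agent has to grow at all.

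**Our contribution** — We settle both questions. For every $D$ above an absolute constant,
$$\text{queries needed for distortion }D\;=\;\Theta\left(k\cdot\Big(1+\frac{\log N}{\log D+\log\log N}\Big)\right).$$

Our starting point is $k$-variates++ (Nock et al., 2016). That paper observes that biased seeding (Arthur and Vassilvitskii, 2007) can compute its weights at surrogate points, called probes, and draw its centers from local densities. Its distributed version selects a group of points from a single number and then samples uniformly within the group. We use this idea to save queries. The groups are intervals in the ranking of an existing center, and one query bounds all distances in such an interval. This produces $O(k)$ good centers with the optimal number of queries.

A second algorithm reduces any weighted set of agents to $k$ centers with six queries per agent. Applied to the seeds, it gives the total bound. Applied to the input, it gives the per-agent bound.

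Section 2 describes the seeding and the lower bound, Section 3 the reduction, and Section 4 their combination. Section 5 concludes. All proofs are in the Appendix.

## 2 Block seeding

There are $n$ agents with an unknown pseudometric $d$. Each agent supplies a strict ranking of all agents, itself first, in nondecreasing order of distance. A *query* to agent $i$ names an agent $j$ and returns $d(i,j)$. Queries may be adaptive. For a set $S$ of agents, let
$$\phi(S)=\sum_i d(i,S),\qquad \phi_{\rm opt}=\min_{|S|\le k}\phi(S).$$
A randomized algorithm has *distortion* $D$ if it outputs at most $k$ agents and $\mathbb E\,\phi(S)\le D\,\phi_{\rm opt}$ on every input. Logarithms are binary, and
$$N=\max\{n/k,16\},\qquad \mathcal L(D)=1+\frac{\log N}{\log D+\log\log N}.$$

The *cell* of $c\in S$ consists of the agents whose favorite member of $S$ is $c$. The rankings reveal the cells, and the order of distances within each cell. When a center is added, existing cells can only shrink.

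We use two routines. The first probes a block at its nearest agent, which gives a lower bound on its distances.

> **Sieve**$(\lambda,B)$
>
> Start with $S$ a single arbitrary agent. For $t=\lceil\log_BN\rceil,\dots,1,0$:
>
> 1. Set $\tau_t=\lambda/B^t$. Declare all agents *live* and all centers *unchecked*.
> 2. While some center $c$ is unchecked:
>    - If its cell has fewer than $B^t$ live agents, check $c$.
>    - Otherwise let $X$ be the $B^t$ live agents of the cell that $c$ ranks last. Query the distance from $c$ to the nearest of them. If it is at most $\tau_t$, check $c$. If not, add a uniform member of $X$ to $S$ as an unchecked center, and declare the agents of $X$ no longer live.
>
> Abort as soon as $|S|>5k$. Otherwise return $S$.

The second probes a block at its farthest agent, which gives an upper bound.

> **Refine**$(S)$
>
> Let $\beta=\lceil(\log N)^{1/4}\rceil$. Perform 40 epochs as follows, stopping once $4k$ centers have been added in total.
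>
> 1. Number each cell $1,2,\dots$, starting from the agent its center ranks last. Cut it into the blocks of positions $[\beta^t,\beta^{t+1})$, $t\ge0$. For each block $X$, query the distance $u_X$ from the center to position $\beta^t$. Stop if all $u_X$ are zero.
> 2. Repeat $16k\beta^3$ times: pick $X$ with probability proportional to $|X|u_X$, and pick $x$ uniformly in $X$. Query $d(x,S)$ for the current $S$, and add $x$ with probability $d(x,S)/u_X$.

The seeding algorithm runs the sieve at finer and finer resolutions, so the numbers of queries form a geometric series. It maintains an upper bound $\Phi$ on $\phi(S)$.

> **Algorithm 0: Block seeding**
>
> **Input:** rankings, $k$, and $D\ge1$. If $N<2^{16}$, return all agents.
>
> **Step 1.** Run the farthest-point traversal of Lemma 5 with $K=2k$, obtaining $S$ and $R$. Set $\Phi=nR$. If $\Phi=0$, return $S$.
>
> **Step 2.** Let $B$ run through the numbers $2^{2^j}$, from the least one that is at least $N$ down to the least one that is at least $\log N$. For each $B$:
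>
> - 2.1. For each $h\in\{4,\dots,8\}$, run Sieve$(\Phi/(kB^h),B)$ eleven times independently.
> - 2.2. If some run did not abort, take one with the smallest $\lambda$. Let $S$ be its output, and set $\Phi\leftarrow k\lambda B^3$.
> - 2.3. If $B^5\le D$, return $S$.
>
> **Step 3.** Return Refine$(S)$.

**Theorem 1.** *Algorithm 0 always makes $O(k\mathcal L(D))$ queries and returns $O(k)$ agents. Its output satisfies $\mathbb E\,\phi(S)=O(D)\,\phi_{\rm opt}$.*

(Proof in Appendix A.1.) We make three comments. First, the guarantee of Nock et al. cannot serve as a black box here. It loses a factor $\log k$ and requires a stretching condition that our coarse probes need not satisfy. Second, the saving of $\log\log N$ comes from that coarseness: wider blocks need fewer probes, at the price of more rejected proposals. Third, no further saving is possible for $k$-median.

**Lemma 2.** *Let $3\le k<n$ and $D\ge1$. Every algorithm with distortion $D$ makes $\Omega(k\mathcal L(D))$ queries in expectation on some ultrametric input.*

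(Proof in Appendix A.2.)

Several ingredients have precedents. Burkhardt et al. and Pulyassary and Swamy already emulate biased seeding by sampling from rings. Cohen-Addad et al. (2020) implement it by rejection. Aggarwal et al. (2009) and Wei (2016) show that $O(k)$ biased samples give a constant approximation. The sieve is related to the successive sampling of Mettu and Plaxton (2004).

## 3 Reduction to $k$ centers

In this section agents have weights $w_i>0$, and $\phi(S)=\sum_iw_i\,d(i,S)$.

A standard route to exactly $k$ centers is to charge a price $\lambda$ per center, search for the right price, and interpolate between two solutions (Jain and Vazirani, 2001). Each step of that search would need new queries. The following routine instead builds solutions for *all* prices with two queries per agent.

> **Trial**
>
> 1. Draw independent exponential clocks of rates $w_i$. The *mass* $\mu_i$ is the total weight of the longest prefix of $i$'s ranking in which $i$ has the smallest clock.
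> 2. Order the agents by nonincreasing mass, and write $\prec$ for this order. The first agent is the *root*. The *parent* $\pi(j)$ of any other agent $j$ is its favorite among the agents preceding it.
> 3. Ask each non-root $j$ for $d(j,\pi(j))$. Set
> $$s_j=\mu_j\,d(j,\pi(j)),\qquad H_j=H_{\pi(j)}+s_j,\qquad H_{\rm root}=0.$$
> 4. For each $\lambda\in8^{\mathbb Z}$, build $S_\lambda$ by scanning the agents in order. Include the root and every $j$ with $s_j>\lambda$. Call $j$ *marked* if $s_j\le\lambda$ and $(H_{\pi(j)},H_j]$ contains an odd multiple of $\lambda$. Ask each marked $j$ for its distance to the agents included so far, and include it if that distance exceeds $\lambda/\mu_j$.

The score $s_j$ resembles that of density-peak clustering (Rodriguez and Laio, 2014). The masses are related to Cohen's (1997) minimum-rank estimators, and the scan to Plesník's (1987) rule for weighted $k$-center. The purpose of the odd multiples is that an agent can be marked at only one price.

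> **Algorithm 1: Reduction**
>
> **Step 1.** Run three independent trials, giving families $S^1_\lambda,S^2_\lambda,S^3_\lambda$. If, in the first trial, the root and the agents with $s_j>0$ number at most $k$, return them.
>
> **Step 2.** Let $\Lambda_r$ be the largest $\lambda\in8^{\mathbb Z}$ with $|S^r_\lambda|>k$. Name the trials $a,b,c$ so that $\Lambda_a\le\Lambda_b\le\Lambda_c$. Set
> $$\lambda=\Lambda_b,\qquad S_-=S^a_{8\lambda},\qquad S_+=S^c_\lambda,\qquad k_\pm=|S_\pm|,\qquad \alpha=\frac{k_+-k}{k_+-k_-}.$$
>
> **Step 3.** Choose $T\subseteq S_+$ of size $k_-$ that contains, for each member of $S_-$, its favorite in $S_+$. Open $S_-$ with probability $\alpha$, and $T$ otherwise. Independently, open a uniform subset of $S_+\setminus T$ of size $k-k_-$.

**Theorem 3.** *For all positive weights and every $k$, Algorithm 1 asks each agent at most six queries and has distortion $O(1)$.*

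(Proof in Appendix A.3.) Step 3 is the rounding of Jain and Vazirani, which needs only rankings. Three trials are used so that the price comes from one trial and the two solutions from the others. This avoids any need for an estimate that holds at all prices simultaneously.

## 4 The query complexity

Run Algorithm 0, weight each center by the size of its cell, and apply Algorithm 1 to these centers.

**Theorem 4.** *There is an absolute constant $D_0$ such that, for all $3\le k<n$ and $D\ge D_0$, the number of queries needed for distortion $D$ is $\Theta(k\mathcal L(D))$. The upper bound holds on every run. The lower bound holds even for the expected number of queries.*

(Proof in Appendix A.4.) In particular, a polylogarithmic distortion in $N$ costs as many queries as a constant one, up to a constant factor. At the other end, $O(k/\varepsilon)$ queries give distortion $O(N^\varepsilon)$.

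| Ref. | Property | Earlier | Here |
|---|---|---|---|
| Burkhardt et al. | Total queries | $O(k^4\log^5n)$ | $O(k\log N/\log\log N)$ |
| Pulyassary and Swamy | Total queries | $k^2\,\mathrm{polylog}\,n$ | $O(k\log N/\log\log N)$ |
| Burkhardt et al. | Lower bound on the total | $\Omega(k+\log\log n)$ | $\Omega(k\log N/\log\log N)$ |
| Pulyassary and Swamy | Queries per agent | $O(\log k\log n)$ or $\tilde O(k)$ | $6$ |

*Table 1. Queries for constant distortion in ordinal $k$-median.*

## 5 Discussion and Conclusion

Probes and local densities were introduced to make biased seeding distributed, streamed or private. They also make it economical in distance information, and lead to the optimal query count for ordinal $k$-median.

Our constants are large, and we have neither optimized them nor run experiments. The total and per-agent bounds are attained by different algorithms. Pulyassary and Swamy also treat Top-$\ell$ objectives and candidates distinct from the agents, which our results do not cover. The deterministic query complexity remains open.

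## References

- A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for $k$-means clustering. APPROX, 2009.
- E. Anshelevich, O. Bhardwaj, J. Postl. Approximating optimal social choice under metric preferences. AAAI, 2015.
- D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA, 2007.
- J. Burkhardt, I. Caragiannis, K. Fehrs, M. Russo, C. Schwiegelshohn, S. Shyam. Low-distortion clustering with ordinal and limited cardinal information. AAAI, 2024.
- I. Caragiannis, N. Shah, A. Voudouris. The metric distortion of multiwinner voting. *Artificial Intelligence*, 2022.
- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.
- V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Fast and accurate $k$-means++ via rejection sampling. NeurIPS, 2020.
- D. Fotakis, L. Gourvès, P. Patsilinakos. On the distortion of committee election with 1-Euclidean preferences and few distance queries. AAAI, 2025.
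- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.
- S. Guha, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams. FOCS, 2000.
- K. Jain, V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *JACM*, 2001.
- R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.
- R. Nock, R. Canyasse, R. Boreli, F. Nielsen. $k$-variates++: more pluses in the $k$-means++. ICML, 2016. arXiv:1602.01198.
- J. Plesník. A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics*, 1987.
- H. Pulyassary, C. Swamy. Constant-factor distortion mechanisms for $k$-committee election. AAAI, 2025.
- A. Rodriguez, A. Laio. Clustering by fast search and find of density peaks. *Science*, 2014.
- D. Wei. A constant-factor bi-criteria approximation guarantee for $k$-means++. NIPS, 2016.

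## Appendix — Contents

- A.1 Proof of Theorem 1
- A.2 Proof of Lemma 2
- A.3 Proof of Theorem 3
- A.4 Proof of Theorem 4

## A Appendix on Proofs

Fix an optimal solution. It partitions the agents into at most $k$ clusters $A$, with centers $c_A$. For $i\in A$, write $\delta_i=d(i,c_A)$. Let $\phi_{\rm opt}(A)$ and $\phi(A;S)$ be the contributions of $A$ to $\phi_{\rm opt}$ and $\phi(S)$.

### A.1 Proof of Theorem 1

We begin with a lazy form of Gonzalez's (1985) traversal. Burkhardt et al. already give a constant approximation for $K$-center with $O(K)$ queries. We prove the version we use.

**Lemma 5.** *With $O(K)$ queries, one can find a set $S$ of at most $K$ agents and a number $R\geq\max_id(i,S)$ such that either $R=0$, or some $K+1$ agents are pairwise more than $R/2$ apart.*

*Proof.* To *refresh* a center $c$, query its distance to the last agent of its cell, called its *witness*, and store the answer as $R_c$. Since cells shrink, $R_c$ remains an upper bound on the radius of the cell.

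Start with one refreshed center and work in rounds. A round sets $R=\max_cR_c$, and stops if $R=0$. While some $c$ has $R_c>R/2$, refresh it. If $R_c$ still exceeds $R/2$, open its witness as a new center and refresh that center. If this would create center number $K+1$, stop instead.

The value of $R$ at least halves between rounds. A center opened in a round with value $R$ is more than $R/2$ from all earlier centers. The output therefore has the stated properties.

It remains to count the *idle* refreshes, those that bring a stored $R_c$ from above $R/2$ to at most $R/2$. Each center has at most one per round. Call a center *recent* if it was opened in this round or the previous two, and *old* otherwise. Old centers are pairwise more than $4R$ apart.

If $c$ has an idle refresh, its former witness has moved to a later center $c'$. Hence $d(c,c')\le2R$, which forces $c'$ to be recent. A recent center is within $2R$ of at most one old center. So the idle refreshes of a round number at most twice the recent centers, and at most $6K$ overall. There are $O(K)$ other queries. ∎

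Take $K=2k$ and suppose $R>0$. At most $k$ of the $2k+1$ separated agents have $\delta_i\le R/4$, so $\phi_{\rm opt}\ge kR/4$. After Step 1 we thus have
$$\phi(S)\le\Phi\le4N\phi_{\rm opt}.\tag{1}$$
From now on, assume $N=n/k\ge2^{16}$ and $\Phi>0$, since Theorem 1 is immediate otherwise.

**Lemma 6.** *Let $B\ge\log N$ be an integer. Sieve$(\lambda,B)$ makes $O(k(1+\log_BN))$ queries and aborts with probability at most $\phi_{\rm opt}/(k\lambda)$. If it does not abort, then $\phi(S)\le k\lambda B^3$.*

*Proof.* Let $t_{\max}=\lceil\log_BN\rceil\le B$. Every query either checks a center at the current level or opens a center. This gives the query bound.

*Cost.* At the end of level $t$, each cell has fewer than $B^t$ live agents at distance more than $\tau_t$. This was true when its center was checked, and the cell has only shrunk since. At most $5kB^t$ agents are not live. So at most $10kB^t$ agents are farther than $\tau_t$ from $S$, then and afterwards.

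At level $0$, the agents that are not live are themselves centers, so no agent is farther than $\tau_0$. Therefore
$$\phi(S)\le n\tau_{t_{\max}}+\sum_{t=1}^{t_{\max}}10kB^t\tau_{t-1}\le k\lambda(1+10B^2)\le k\lambda B^3,$$
using $B\ge16$.

*Abort probability.* Call a center $x$ sampled at level $t$ *good* if $\delta_x\le\tau_t/2$, and *bad* otherwise. When it is sampled, $x$ is more than $\tau_t$ from all earlier centers. The thresholds increase with time, so an optimal cluster contains at most one good sample.

The blocks sampled within one level are disjoint. The expected number of bad samples is therefore at most
$$\sum_tB^{-t}\,\bigl|\{i:\delta_i>\lambda/(2B^t)\}\bigr|=\sum_i\ \sum_{t:\,B^{-t}<2\delta_i/\lambda}B^{-t}\le\frac{4\phi_{\rm opt}}{\lambda}.$$
An abort requires $5k$ samples, of which at least $4k$ are bad. Markov's inequality completes the proof. ∎

**Lemma 7.** *Let $|S_0|\le5k$. Refine$(S_0)$ makes $O(k\log N/\log\log N)$ queries, and its output satisfies*
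$$\mathbb E\,\phi(S)=O\bigl(\phi_{\rm opt}+\phi(S_0)/\log^{10}N\bigr).$$

*Proof.* There are at most $9k$ cells. A cell of size $m$ has at most $1+\log_\beta m$ blocks, and $\log m\le\log N+m/N$. An epoch thus makes $O(k\log_\beta N+k\beta^3)$ queries, as required.

*Progress in an epoch.* Let $\phi_0$ be the cost at the start of the epoch. The agent at position $r$ of a cell lies in a block $X$ whose value $u_X$ is at least its own distance, and at most the distance at position $\lceil r/\beta\rceil$. Hence
$$U:=\sum_X|X|u_X\le\beta\phi_0.$$
A proposal adds agent $x$ with probability exactly $d(x,S)/U$. While $\phi(S)>\phi_0/\beta$, each proposal is therefore accepted with conditional probability at least $\beta^{-2}$.

By a Chernoff bound, except with probability $e^{-2\beta}$, the epoch either divides the cost by $\beta$ or reaches the limit of $4k$ new centers. The runs that never reach the limit thus contribute at most
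$$\phi(S_0)\bigl(\beta^{-40}+40e^{-2\beta}\bigr)=O\bigl(\phi(S_0)/\log^{10}N\bigr)$$
to the expected cost.

*Runs that reach the limit.* Given the past and given acceptance, the new center is $x$ with probability $d(x,S)/\phi(S)$. Fix $\theta\ge1$. Call a new center $x\in A$ *useful* if, just before it is added,
$$\phi(A;S)>(1+\theta)\phi_{\rm opt}(A)\qquad\text{and}\qquad\delta_x\le\theta\,\phi_{\rm opt}(A)/|A|.$$
After a useful center is added to $A$, the first inequality fails forever. So there are at most $k$ useful centers.

Clusters that fail the first condition contribute at most $(1+\theta)\phi_{\rm opt}$ to $\phi(S)$. At most $|A|/\theta$ agents of $A$ fail the second. We have $d(x,S)\le\delta_x+d(c_A,S)$ and $|A|\,d(c_A,S)\le\phi(A;S)+\phi_{\rm opt}(A)$. These agents therefore contribute at most $2\phi_{\rm opt}+\phi(S)/\theta$ over all clusters.

Consequently, while $\phi(S)>\theta^2\phi_{\rm opt}$, a new center fails to be useful with probability at most $(3+\theta)/\theta^2+1/\theta\le5/\theta$. At least $3k$ of the $4k$ new centers are not useful, so
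$$\Pr\bigl[\text{the limit is reached and }\phi(S)>\theta^2\phi_{\rm opt}\bigr]\le\min\bigl\{1,\ 2^{4k}(5/\theta)^{3k}\bigr\}\le2000/\theta^3.$$
Integrating with respect to $\theta^2$ bounds the contribution of these runs by $O(\phi_{\rm opt})$. ∎

We now prove Theorem 1. By (1) and Lemma 6, $\Phi$ always bounds $\phi(S)$, and it never increases. Say that the stage with parameter $B$ *succeeds* if it ends with $\Phi\le B^5\phi_{\rm opt}$.

If all earlier stages succeeded, the stage starts with $\Phi\le B^{10}\phi_{\rm opt}$. For the first stage this follows from (1). Suppose also that $\Phi>B^5\phi_{\rm opt}$. Then some $h\in\{4,\dots,8\}$ gives
$$B\phi_{\rm opt}<k\lambda\le B^2\phi_{\rm opt}.$$
The stage succeeds unless all eleven runs with this $\lambda$ abort, which has probability at most $B^{-11}$. Splitting according to the first unsuccessful stage $B'$, we find that after stage $B$,
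$$\mathbb E\,\Phi\le\Bigl(B^5+\sum_{B'}B'^{10}B'^{-11}\Bigr)\phi_{\rm opt}\le(B^5+1)\phi_{\rm opt}.\tag{2}$$

All stages have $B<N^2$, and $\log B$ halves from one to the next. The stages up to $B$ thus use $O(k\log N/\log B)$ queries.

Suppose the algorithm returns in Step 2.3. Then (2) gives expected cost at most $(D+1)\phi_{\rm opt}$. Either this is the first stage, which uses $O(k)$ queries, or $B^{10}>D$. Since also $B\ge\log N$, the query count is $O(k\mathcal L(D))$.

Otherwise, the last stage has $D<B^5<\log^{10}N$, so $\mathcal L(D)=\Theta(\log N/\log\log N)$. Lemma 7 and (2) then give expected cost $O(\phi_{\rm opt})$ within the query bound. In both cases at most $9k$ centers are returned. ∎

### A.2 Proof of Lemma 2

Below, a *group* is a set of agents at distance zero from one another.

*A bound of $\Omega(k)$.* Split the agents into $k+1$ nonempty groups, and form $m=\lfloor(k+1)/2\rfloor\ge2$ disjoint pairs of groups. Paired groups are at distance $1$, except for one uniformly random pair at distance $0$. All other distances between groups are $2$. One ranking profile is consistent with all these metrics.

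Since $\phi_{\rm opt}=0$, the algorithm must almost surely return a solution of cost zero, and such a solution identifies the special pair. A query tests at most one pair. So the expected number of queries is at least $(m-1)/2=\Omega(k)$.

*The main bound.* Let $L$ be the largest integer with $(16\lceil D\rceil L)^L\le N$, or $L=0$ if there is no positive one. Then $L+1=\Omega(\mathcal L(D))$. By the first bound, we may assume $L\ge32$. Put $B=16\lceil D\rceil L$.

Take $g=\lfloor k/2\rfloor$ gadgets at mutual distance $B$. A gadget consists of groups $G_0,\dots,G_L$ with $|G_l|=B^l$. This uses at most $2gB^L\le n$ agents. Add the remaining agents to one of the groups $G_L$.

In each gadget, independently choose a uniform *special* index $l^*\in\{0,\dots,L-1\}$. For $l<l'$, define
$$d(G_l,G_{l'})=h_l,\qquad h_l=\begin{cases}B^{-l}&l\ne l^*,\\ B^{1-l}/2&l=l^*.\end{cases}$$
The sequence $h_l$ is strictly decreasing and below $B$, whatever $l^*$ is. So $d$ is an ultrametric, and one ranking profile is consistent with every choice of special indices.

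Opening a center in $G_L$ and in $G_{l^*}$ in each gadget shows that $\phi_{\rm opt}\le gL$. A special group without a center costs at least $B/2\ge8DL$. An algorithm with distortion $D$ must therefore put centers in at least $7g/8$ special groups in expectation.

Say that the algorithm *touches* index $l<L$ of a gadget when it queries a distance between $G_l$ and some $G_{l'}$ with $l'>l$, or finally opens a center in $G_l$. With $Q$ queries, it touches at most $Q+k$ indices.

Fix the algorithm's coins and the special indices of all other gadgets. Until the special index of a gadget is touched, the sequence of indices touched there does not depend on it. It is thus among the first $\lfloor L/2\rfloor$ distinct touched indices with probability at most $1/2$. At most $2(Q+k)/L$ gadgets have more touched indices than that. Hence
$$\frac{7g}8\le\frac g2+\frac{2(\mathbb EQ+k)}L.$$
Since $g\ge k/3$, this gives $\mathbb EQ\ge kL/16-k\ge kL/32$. ∎

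### A.3 Proof of Theorem 3

The first lemma says that an agent rarely has a mass much above its weight, while every heavy ball has a massive agent nearby.

**Lemma 8.** *Let $x>0$.*

*(i) For every agent $i$, $\Pr[\mu_i\ge x]\le w_i/x$.*

*(ii) If the closed ball of radius $r$ around an agent $c$ has weight at least $x$, then*
$$\mathbb E\,\min\{d(c,v):\mu_v\ge x\}\le2^{10}r.$$

*Proof.* We may assume that $x$ is at most the total weight. Let $P(i)$ be the shortest prefix of $i$'s ranking with weight at least $x$. Then $\mu_i\ge x$ exactly when $i$ has the smallest clock in $P(i)$. This has probability $w_i/w(P(i))$, which proves (i).

For (ii), follow a walk from $i_0=c$. At step $t$:

- If $P(i_t)$ contains an agent of weight at least $x$, stop and output that agent.
- Otherwise let $i_{t+1}$ be the agent with the smallest clock in $P(i_t)$. If $i_{t+1}=i_t$, stop and output it.

The output has mass at least $x$. Every member of $P(i_t)$ is within $d(c,i_t)+r$ of $i_t$, because that ball contains the given ball around $c$. By induction, if the walk stops at step $\sigma$, its output is within $2^{\sigma+1}r$ of $c$.

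For $t\ge1$, the agent $i_t$ has the smallest clock in $E_t=P(i_0)\cup\dots\cup P(i_{t-1})$. The walk so far is determined by the relative order of the clocks in $E_t$. The minimum of independent exponential variables is independent of their relative order. So, unless the first stopping rule applies, the conditional probability of continuing past step $t$ is
$$p_t=\frac{w(E_{t+1}\setminus E_t)}{w(E_{t+1})},\qquad\text{where }w(E_{t+1}\setminus E_t)\le w(P(i_t))<2x.$$

If $p_t\ge1/4$, then $\frac43w(E_t)\le w(E_{t+1})<8x$. Since $w(E_1)\ge x$ and $(4/3)^8>8$, this happens at most seven times. To have $\sigma\ge t+8$, the walk must therefore survive at least $t$ steps whose continuation probability is below $1/4$. Thus $\Pr[\sigma\ge t+8]\le4^{-t}$, and $\mathbb E\,2^{\sigma}\le2^9$. ∎

**Lemma 9.** *A trial asks each agent at most two queries. For every $\lambda\in8^{\mathbb Z}$:*

*(P) if $i\prec j$ both belong to $S_\lambda$, then $d(i,j)>\lambda/\mu_j$;*

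*(C) for every agent $j$, some $i\preceq j$ in $S_\lambda$ has $d(i,j)\le3\lambda/\mu_j$;*

*(M) $|S_{8\lambda}|\le|S_\lambda|$.*

*Proof.* Suppose $j$ is marked at two prices $\lambda<\lambda'$. Then $(H_{\pi(j)},H_j]$ contains both an odd and an even multiple of $\lambda$. This is impossible for a half-open interval of length $s_j\le\lambda$. So each agent answers at most one query in item 4 of the trial, and one in item 3.

Property (P) follows directly from the two rules for inclusion.

For (C), follow parents from $j$ to the first agent $v$, possibly $j$ itself, that is the root or whose interval contains an odd multiple of $\lambda$. The interval $(H_v,H_j]$ contains no such multiple, so $H_j-H_v\le2\lambda$. All masses along the path are at least $\mu_j$, so $d(j,v)\le2\lambda/\mu_j$. Either $v\in S_\lambda$, or $v$ is marked and lies within $\lambda/\mu_v\le\lambda/\mu_j$ of an earlier member of $S_\lambda$.

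For (M), map each member of $S_{8\lambda}$ to a member of $S_\lambda$ given by (C). If $i\prec j$ had the same image, then $d(i,j)\le6\lambda/\mu_j$. This contradicts (P) at price $8\lambda$. ∎

Call agent $i$ *bad at price $\lambda$* if $\mu_i\delta_i>\lambda/2$, and *good* otherwise. Let $Z(\lambda)$ be the number of bad agents. It is nonincreasing in $\lambda$. For every fixed $\lambda$, Lemma 8(i) gives
$$\mathbb E\,[\lambda Z(\lambda)]\le2\phi_{\rm opt}.\tag{3}$$

**Lemma 10.** *Each trial has a random variable $Y\ge0$ with $\mathbb EY=O(\phi_{\rm opt})$ such that, for all $\lambda\in8^{\mathbb Z}$,*
$$|S_\lambda|\le k+Z(\lambda),\qquad \phi(S_\lambda)\le Y+6\lambda\bigl(k-|S_\lambda|+Z(\lambda)\bigr).$$

*Proof.* Two good agents $i\prec j$ in the same optimal cluster satisfy $d(i,j)\le\lambda/\mu_j$. By (P), each cluster thus contains at most one good member of $S_\lambda$. If $u$ clusters contain none, then
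$$0\le u\le k-|S_\lambda|+Z(\lambda).\tag{4}$$
This proves the first inequality.

Let $W_A$ be the weight of cluster $A$. Let $v_A$ be an agent nearest to $c_A$ among those of mass at least $W_A/2$, and put $\Delta_A=d(c_A,v_A)$. Define
$$Y=\phi_{\rm opt}+\sum_AW_A\Bigl(2\Delta_A+\sum_{i\in A}\delta_i\,\mathbf 1[\mu_i\ge W_A/24]\Bigr).$$
The ball of radius $2\phi_{\rm opt}(A)/W_A$ around $c_A$ has weight at least $W_A/2$. The two parts of Lemma 8 therefore give $\mathbb EY\le(1+2^{12}+24)\phi_{\rm opt}$.

We have $\phi(A;S_\lambda)\le\phi_{\rm opt}(A)+W_A\,d(c_A,S_\lambda)$. Let $z\in S_\lambda$ be the center that (C) provides for $v_A$. It shows that
$$W_A\,d(c_A,S_\lambda)\le W_A\Delta_A+6\lambda.\tag{5}$$
We use (5) for the $u$ clusters without a good center. Suppose instead that $A$ contains a good $x\in S_\lambda$.

*Case 1: $\mu_x\ge W_A/24$.* Then $W_A\,d(c_A,S_\lambda)\le W_A\delta_x$, which is a term of $Y$.

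*Case 2: $\mu_x<W_A/24$.* Then $\mu_x<\mu_{v_A}/12$, so $z\preceq v_A\prec x$. By (P) and the triangle inequality,
$$\frac\lambda{\mu_x}<d(x,z)\le\frac{\lambda}{2\mu_x}+\Delta_A+\frac{\lambda}{4\mu_x}.$$
Hence $6\lambda<24\mu_x\Delta_A\le W_A\Delta_A$. The right-hand side of (5) is then at most $2W_A\Delta_A$, again a term of $Y$.

Summing over clusters gives $\phi(S_\lambda)\le Y+6\lambda u$, and (4) finishes the proof. ∎

We now prove Theorem 3. The query bound follows from Lemma 9.

The root and the agents with $s_j>0$ contain exactly one agent from each location. If Step 1 returns them, the cost is zero. Otherwise $|S_\lambda|>k$ for all small $\lambda$, while $S_\lambda$ is just the root for all large $\lambda$. So each $\Lambda_r$ exists. By its definition and (M), we have $k_-\le k<k_+$.

Use superscripts for the trials. Lemma 10 gives
$$\alpha(k-k_-)\le k_+-k\le Z^c(\lambda).$$
Applying its cost bound to $S_-$ and $S_+$, we obtain
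$$\begin{aligned}
\alpha\phi(S_-)+(1-\alpha)\phi(S_+)
&\le Y^a+Y^c+48\lambda\bigl(\alpha(k-k_-)+Z^a(8\lambda)\bigr)+6\lambda Z^c(\lambda)\\
&\le\sum_rY^r+54\sum_{r\ne r'}\Lambda_r\,Z^{r'}(\Lambda_r).
\end{aligned}$$
For each fixed pair $r\ne r'$, the price $\Lambda_r$ is independent of trial $r'$. By (3), the right-hand side has expectation $O(\phi_{\rm opt})$.

It remains to analyze Step 3. Each member of $S_+\setminus T$ is opened with probability $1-\alpha$. Take an agent at distances $d_-$ and $d_+$ from $S_-$ and $S_+$. By the choice of $T$, it is within $2d_-+d_+$ of $T$.

If its favorite in $S_+$ belongs to $T$, its expected distance is at most $\alpha d_-+(1-\alpha)d_+$. Otherwise it is at most
$$(1-\alpha)d_++\alpha\bigl(\alpha d_-+(1-\alpha)(2d_-+d_+)\bigr)\le2\bigl(\alpha d_-+(1-\alpha)d_+\bigr).$$
The rounding thus opens at most $k$ centers and loses at most a factor $2$. ∎

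### A.4 Proof of Theorem 4

The lower bound is Lemma 2. For the upper bound we use the standard two-level argument of Guha et al. (2000).

Let $S$ be the output of Algorithm 0 with parameter $D'\ge1$. Weight each member of $S$ by the size of its cell, which is positive because every agent ranks itself first.

The original optimal centers serve this weighted instance at cost at most $\phi(S)+\phi_{\rm opt}$. Moving each of them to its nearest member of $S$ at most doubles that cost. By Theorem 3, Algorithm 1 uses $6|S|=O(k)$ queries to find at most $k$ centers of expected weighted cost $O(\phi(S)+\phi_{\rm opt})$. Their cost on the original agents exceeds their weighted cost by at most $\phi(S)$.

By Theorem 1, the resulting distortion is at most $D_0D'$ for an absolute constant $D_0$. Take $D'=D/D_0$. The total number of queries is $O(k\mathcal L(D'))=O(k\mathcal L(D))$. ∎
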